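# GenAI vs. a Creator Union: The Approximability of Revenue-Maximizing Procurement

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform must meet demand in $K$ content domains using human work and generative AI (GenAI) trained on that work. Ai, Simchi-Levi and Xu (2026) derive optimal procurement mechanisms for five of six versions of this market. When one creator union supplies every domain, they maximize welfare and ask whether revenue can also be maximized in polynomial time. We answer this question under their assumptions: independent bounded costs, densities bounded below, and log-concave distribution functions. Our bounds involve a *resolution* $\ell$ of the prior, which is $O(\log(2K\kappa))$ if each density is within a factor $\kappa$ of uniform.

We give a truthful mechanism whose expected payment never exceeds that of their mechanism and is at most $O(K\ell^2\log 2K)$ times the minimum. Theirs can pay $\Omega(2^\ell)$ times the minimum, even for $K=2$. Our mechanism uses polynomially many real operations and calls to a convex optimization oracle. Conversely, the ratio $K^{1-\epsilon}\ell^{C}$ is NP-hard to achieve for all constants $\epsilon>0$ and $C$, so the exponent of $K$ cannot be lowered unless P = NP.

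## 1 Introduction

Training data is increasingly sold by publishers and collectives that control many kinds of content at once. Since data from one domain helps GenAI produce content in others, a platform can meet its demand in many ways. Which way is cheapest depends on costs that only the seller knows.

Ai, Simchi-Levi and Xu (2026) model such a seller as a *creator union*. Their main theorem for this market (Theorem 2.3) gives an efficiently computable mechanism $\mathcal M_4$ that maximizes welfare. It pays a flat fee equal to the worst-case cost of meeting demand. They leave the revenue-maximizing mechanism $\mathcal M_3$ unsolved, which raises the question:

<center><i>Can a platform efficiently minimize what it pays a creator union?</i></center>

In Section 3 we show that it cannot, even approximately, unless P = NP. Still, the flat fee can be very wasteful, because every type is paid as if it were the most expensive one. This leads to a second question:

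<center><i>How close to the minimum can an efficient mechanism get?</i></center>

In Section 2 we construct a menu of contracts whose guarantee has the best possible exponent of $K$.

### 1.1 Our Contributions

**A revenue guarantee for every technology.** Under the assumptions of Ai et al., Theorem 2.1 gives the ratio $O(K\ell^2\log 2K)$, using a convex optimization oracle as they do. The ratio does not depend on the demands, the transferability parameters or the cost exponents. Its dependence on $\ell$ is exponentially better than that of $\mathcal M_4$.

**A matching hardness result.** Theorem 3.1 rules out the ratio $K^{1-\epsilon}\ell^C$ unless P = NP. A smaller polynomial gap remains for linear technologies. The hard instances satisfy the same assumptions. They use exponentially small probabilities and exponentially large costs, each written with polynomially many bits.

**A lower bound on payments.** The main tool is a benchmark that treats one demand constraint and one cost coordinate at a time. It applies to every truthful mechanism, although the union can misreport all coordinates together.

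### 1.2 Related Works

*Multi-dimensional selling.* With one additive buyer and independent values, exact optimization is #P-hard (Daskalakis et al., 2014; Liu et al., 2026). Constant ratios (Babaioff et al., 2014) and approximation schemes (Kothari et al., 2019; Lin et al., 2026) are nevertheless known for additive or unit-demand buyers. In those problems the designer may decline to trade, whereas our platform must meet demand for every type. The general algorithm of Cai et al. (2012) takes time polynomial in the number of types, which is exponential in $K$ after discretization.

*Procurement.* Minooei and Swamy (2013) minimize payments in covering problems with several correlated sellers. Bhawalkar et al. (2024) maximize value under a budget. Menus that trade a fixed fee against reimbursement go back to Laffont and Tirole (1986); see also Rogerson (2003). Our contracts have this form, but they do not require observing realized costs.

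*Techniques.* We use the correlation inequality of Harris (1960) and the quantile rounding of Štefankovič et al. (2012) and Li and Shi (2014). Our reduction queries a mechanism at one designated type, as Daskalakis et al. (2014) do. It encodes independent sets by linear inequalities, in the spirit of Amaldi and Kann (1995), and amplifies gaps by products and expander walks (Alon et al., 1995).

## 2 Content Procurement from a Creator Union

### 2.1 The Model

Producing $x_i$ units in domain $i$ costs the union $c_ix_i^{\rho_i}$, where $\rho_i\ge1$ is public and $c_i$ is private. These units let GenAI produce $\mu_{ik}x_i^{\gamma_{ik}}$ units in domain $k$, where $\mu_{ik}\ge0$ and $\gamma_{ik}\in[0,1]$. Following Ai et al., put $y_i=x_i^{\rho_i}$. An *order* $y$ then costs $c\cdot y$, and the orders that meet demand form the set

$$
\mathcal I=\Big\{y\ge0:\ \sum_i g_{ik}(y_i)\ge d_k\ \text{ for all }k\Big\},\qquad
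g_{ik}(z)=\mu_{ik}z^{\gamma_{ik}/\rho_i}+\mathbf 1\{i=k\}\,z^{1/\rho_k}.
$$

Terms with $\gamma_{ik}=0$ are constants, which we absorb into $d_k$. Each $g_{ik}$ is then continuous, concave and nondecreasing, with $g_{ik}(0)=0$. Write $\Psi(c)=\min_{y\in\mathcal I}c\cdot y$.

**Assumption 2.1** (Assumptions 2.1–2.3 of Ai et al.). The costs are independent. Each $c_i$ has a density bounded away from zero on its support $[a_i,b_i]\subset[0,\infty)$, and its distribution function $F_i$ is log-concave.

A mechanism maps each report in $[a,b]$ to an order $y(\cdot)\in\mathcal I$ and a payment $p(\cdot)$. With $u(c)=p(c)-c\cdot y(c)$, we require for all $c,\hat c$ that

$$
\text{IC: }\ u(c)\ge u(\hat c)+(\hat c-c)\cdot y(\hat c),\qquad\qquad \text{IR: }\ u(c)\ge0 .
$$

In particular, $u$ is nonincreasing and $0\le u\le p$. Let $\mathrm{OPT}$ be the infimum of $\mathbb E\,p(c)$ over these mechanisms. This is $-Rev_3$ in Problem (3) of Ai et al. Lotteries do not lower it, since $\mathcal I$ is convex.

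Like that problem, we do not impose the monotonicity property that they call validity. It can fail even for $\mathcal M_4$. Under the constraints $y_1+y_3\ge1$ and $y_2+y_3\ge1$, raising $c_2$ past $c_3-c_1$ lowers the efficient $y_1$ from one to zero.

**Definition 2.1** (Resolution). Let $\delta_i=b_i-a_i$. The resolution $\ell$ is the least positive integer such that, for all $i$,

$$
F_i(a_i+2^{-\ell}\delta_i)\le\frac1{16K}\qquad\text{and}\qquad F_i(a_i+2^{-\ell-1}\delta_i)\ge4^{-\ell}.
$$

The resolution is finite under Assumption 2.1. The two conditions imply $\log_2K\le2\ell-4$, so $\ell\ge2$. If each density lies between $1/(\kappa\delta_i)$ and $\kappa/\delta_i$, then $\ell\le\lceil\log_2(16K\kappa)\rceil$.

**Computation.** Like Ai et al., we call an oracle to solve convex programs in $K$ variables. We count real operations, including powers, logarithms, and evaluations of $F_i$ and $F_i^{-1}$. We do not analyze rounding errors. Let $\Lambda$ be the largest value of $|\log_2 z|$ over the nonzero numbers $z$ among $a_i,\delta_i,|d_k|,\mu_{ik},\gamma_{ik},\rho_i$ and $\Psi(b)$.

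### 2.2 The Revenue of the Welfare-Maximizing Mechanism $\mathcal M_4$

Mechanism $\mathcal M_4$ pays $\Psi(b)$ for any order in $\mathcal I$. The best contract with a data broker, $\mathcal M_5$, costs the same (Ai et al., Theorem 3.3). We assume $\Psi(b)>0$, since otherwise $\mathcal M_4$ is optimal.

**Proposition 2.1.** *Under Assumption 2.1, $2^{-\ell-1}\Psi(b)\le\mathrm{OPT}\le\Psi(b)$. There are instances with $K=2$ and arbitrarily large $\ell$ in which $\mathrm{OPT}\le2^{8-\ell}\Psi(b)$.*

For uniform costs, the flat fee therefore already has ratio $O(K)$. The difficulty lies with priors under which costs are usually far below their ceilings.

### 2.3 The Mechanism $\widehat{\mathcal M}_3$ for Revenue-Maximizing Procurement

The mechanism depends on a *rent budget* $\lambda>0$. Define

$$
e_i=2^{-\ell}\delta_i,\qquad w_i^\lambda(c_i)=\frac{\lambda}{\max\{c_i-a_i,\ e_i\}},\qquad Y_i=\frac{\lambda}{e_i}.
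$$

If the platform reimburses the floor cost $a_i$ per unit, the union loses at most $\lambda$ by supplying $w_i^\lambda(c_i)$. Our benchmark meets each demand constraint separately within these caps:

$$
V_k(w)=\min\Big\{a\cdot y:\ 0\le y\le w,\ \sum_i g_{ik}(y_i)\ge d_k\Big\},\qquad
H(\lambda)=\sum_k\mathbb E\,V_k(w^\lambda(c)).
$$

An empty minimum is $+\infty$. Set $L=\lceil\log_2(64K^2)\rceil$ and $\beta=64\ell(L+3)$.

**Proposition 2.2** (Lower bound). *Under Assumption 2.1, if $\lambda>\beta\cdot\mathrm{OPT}$, then $H(\lambda)\le2K\cdot\mathrm{OPT}$ and $w^\lambda(b)\in\mathcal I$.*

The proof shows that incentive compatibility caps each quantity $y_i$, but the cap depends on the other costs. It is tighter when those costs are high, which is when domain $i$ is needed most. For a single constraint, replacing each cap by its average therefore cannot increase the expected cost.

Next we turn the benchmark into contracts. For $j\ge0$, let

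$$
t_j=2^j\lambda,\qquad S_j=\{i:\ a_iY_i\le t_j/K\},\qquad \omega_j=\sum_{i\notin S_j}\min\{\lambda,\ \delta_it_j/a_i\}.
$$

Let $J$ be the first index with $S_J=[K]$. Define fees and bonuses by

$$
\phi_J=0,\qquad \phi_j=\phi_{j+1}+\omega_j+2\ell\lambda\,|S_{j+1}\setminus S_j|,\qquad
B_i(z)=\int_0^z\min\{\delta_i,\lambda/s\}\,ds .
$$

For $0\le j\le J$, **contract $j$** accepts any $y\in\mathcal I$ with $y\le Y$ and $a\cdot y\le2t_j$. It pays

$$
\phi_j+a\cdot y+\sum_{i\in S_j}B_i(y_i).
$$

The falling fees discourage the union from choosing a needlessly expensive contract. The bonus keeps it supplying a domain once that domain is cheap relative to $t_j$. As a result, each domain adds only $O(\ell\lambda)$ to the fees, however many contracts there are.

**Proposition 2.3** (Implementation). *Suppose $w^\lambda(b)\in\mathcal I$. Give each report a best contract and order for that report, breaking ties toward the smallest $j$. This mechanism is IC and IR, and its expected payment is at most $8K\ell\lambda+4H(\lambda)$.*

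It remains to choose $\lambda$. Plain sampling is not enough, because exponentially rare types may dominate $H(\lambda)$.

**Proposition 2.4** (Estimation). *If $w^\lambda(b)\in\mathcal I$, one can deterministically compute $\widehat H(\lambda)$ with $H(\lambda)\le\widehat H(\lambda)\le16H(\lambda)+9\lambda$. The number of operations and oracle calls is polynomial in $K$, $\ell$, $\Lambda$ and $|\log\lambda|$.*

---

**Algorithm 1.** Mechanism $\widehat{\mathcal M}_3$ for a revenue-maximizing platform facing a union.

**Input:** Report $\hat c$.

1. For each $\lambda\in\{2^{-j}\beta\Psi(b):j=-1,0,\dots,\ell\}$ with $w^\lambda(b)\in\mathcal I$, compute the certificate $8K\ell\lambda+4\widehat H(\lambda)$.
2. If no certificate is below $\Psi(b)$, run $\mathcal M_4$ and stop. Otherwise fix a $\lambda$ with the smallest certificate.
3. For each contract $j$, call the oracle for an order that maximizes the utility of type $\hat c$.
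4. Select the best contract, breaking ties toward the smallest $j$.

**Output:** The selected quantities $x_i=y_i^{1/\rho_i}$ and their payment.

---

**Theorem 2.1.** *Under Assumption 2.1, $\widehat{\mathcal M}_3$ is IC and IR and meets demand at every report. Its expected payment is at most*

$$
\min\big\{\Psi(b),\ O(K\ell^2\log2K)\cdot\mathrm{OPT}\big\},
$$

*where the implied constant is absolute. It is deterministic and uses a number of real operations and oracle calls polynomial in $K$, $\ell$ and $\Lambda$.*

The smallest certificate also estimates $\mathrm{OPT}$ within the same factor. The proofs are in Appendix A.

## 3 The Limits of Efficient Procurement

We now use the standard Turing model, with rational parameters and piecewise constant densities. An algorithm *achieves ratio $R$* if it does either of the following.

- It outputs a number in $[\mathrm{OPT},R\cdot\mathrm{OPT}]$.
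- Given a report, it evaluates $y$ and $p$ to any requested number of bits, for some IC and IR mechanism with expected payment at most $R\cdot\mathrm{OPT}$.

**Theorem 3.1.** *Suppose $\mathrm P\ne\mathrm{NP}$, and consider instances satisfying Assumption 2.1.*

*(a) For all constants $\epsilon\in(0,1)$ and $C\ge0$, no polynomial-time algorithm achieves ratio $K^{1-\epsilon}\ell^C$.*

*(b) There is a constant $\nu>0$ such that no polynomial-time algorithm achieves ratio $K^\nu$, even when all $\rho_i=\gamma_{ik}=1$, all $\mu_{ik}\in\{0,1\}$, and $\ell=O(\log K)$.*

In the hard instances the platform has a backstop whose price is enormous but almost known. A low fee is safe only if almost no type falls back on it. Whether this is so depends on whether a few expensive domains can disrupt many demand constraints at once, which is NP-hard to decide. Incentive compatibility transmits the answer to the rent of the mean type, so one report reveals it. The proof is in Appendix B.

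## 4 Conclusion and Discussion

With a creator union, welfare is maximized by one convex program. For payment minimization, the best efficient ratio is linear in $K$, up to factors $K^\epsilon$ and powers of the resolution, assuming P ≠ NP.

Several questions remain. Can the dependence on $\ell$ be removed from Theorem 2.1? What is the right exponent for linear technologies, given that our proof of Theorem 3.1(a) uses steep costs? What is possible with correlated costs, where the correlation inequality no longer applies?

## A Omitted Proofs in Section 2

We use Harris's inequality: if $f,g$ are bounded nondecreasing functions of independent real random variables, then $\mathbb E[fg]\ge\mathbb Ef\,\mathbb Eg$. The inequality reverses if one function is nonincreasing. By monotone convergence, it extends to nondecreasing functions with values in $[0,\infty]$.

### A.1 Proof of Proposition 2.1

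Mechanism $\mathcal M_4$ gives the upper bound. With probability at least $15/16$, we have $c_i\ge a_i+2^{-\ell}\delta_i\ge2^{-\ell}b_i$ for all $i$. On this event IR gives $p(c)\ge\Psi(c)\ge2^{-\ell}\Psi(b)$, which proves the lower bound.

For the example, take the single constraint $y_1+y_2\ge1$ and a small $\eta>0$. Let $c_1$ be uniform on $[0,\eta]$ with probability $1-\eta$, and uniform on $[0,1]$ otherwise. Let $c_2$ be uniform on $[1,1+\eta]$. Both distribution functions are concave on their supports, $\Psi(b)=1$, and $2^\ell\le64/\eta$.

Offer $2\eta$ for the order $(1,0)$ and $1+\eta$ for $(0,1)$. The second offer ensures IR, and every type with $c_1\le\eta$ weakly prefers the first. Hence $\mathrm{OPT}\le4\eta\le2^{8-\ell}$. The lower bound on $\mathrm{OPT}$ shows that $\ell\to\infty$ as $\eta\to0$. ∎

### A.2 Proof of Proposition 2.2

For a shadow price $\pi\ge0$, let $D_{ik}(\pi)=\sup\{z>0:\pi g'_{ik}(z)>a_i\}$, with $\sup\emptyset=0$. Put

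$$
G_{ik}^\pi(z)=g_{ik}\big(\min\{z,D_{ik}(\pi)\}\big).
$$

This function is concave in $z$ and nondecreasing in both $z$ and $\pi$.

**Lemma A.1.** *For every $w\in\mathbb R_+^K$,*

$$
V_k(w)=\int_0^\infty\Big(d_k-\sum_iG^\pi_{ik}(w_i)\Big)_+d\pi .
$$

*Proof.* The box $[0,w]$ is compact and convex, so the minimax theorem gives $V_k(w)=\sup_{\pi\ge0}\mathcal L(\pi)$, where

$$
\mathcal L(\pi)=\min_{0\le y\le w}\Big[a\cdot y+\pi\Big(d_k-\sum_ig_{ik}(y_i)\Big)\Big].
$$

The minimum is attained at $y_i=\min\{w_i,D_{ik}(\pi)\}$. Thus $\mathcal L$ is concave and Lipschitz, with supergradient $d_k-\sum_iG_{ik}^\pi(w_i)$ at $\pi$. Since $\mathcal L(0)=0$, its supremum is the integral of the positive part of this supergradient. ∎

**Lemma A.2** (Decoupling). *Let $w:[a,b]\to\mathbb R_+^K$ be bounded and nonincreasing. For each $i$, let $\bar w_i$ be a bounded nonincreasing function of $c_i$ alone, with $\bar w_i(c_i)\ge\mathbb E[w_i(c)\mid c_i]$. Then $\mathbb E\,V_k(\bar w(c))\le\mathbb E\,V_k(w(c))$ for every $k$.*

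*Proof.* Fix $\pi$ and write $G_i=G_{ik}^\pi$. The event $R=\{\sum_iG_i(\bar w_i(c_i))<d_k\}$ is increasing. Conditionally on $c_i$, Harris's inequality and then Jensen's inequality give

$$
\mathbb E[\mathbf 1_R\,G_i(w_i)\mid c_i]\le\Pr(R\mid c_i)\,\mathbb E[G_i(w_i)\mid c_i]\le\Pr(R\mid c_i)\,G_i(\bar w_i(c_i)).
$$

Taking expectations and summing over $i$, we obtain

$$
\mathbb E\Big(d_k-\sum_iG_i(w_i)\Big)_+\ \ge\ \mathbb E\Big[\mathbf 1_R\Big(d_k-\sum_iG_i(w_i)\Big)\Big]\ \ge\ \mathbb E\Big(d_k-\sum_iG_i(\bar w_i)\Big)_+ .
$$

Integrate over $\pi$ and apply Lemma A.1. ∎

Now fix an IC and IR mechanism with expected payment $P\le\lambda/\beta$. Then $\mathbb Eu\le P$, and $P>0$ by Proposition 2.1. Put

$$
\tilde u=\min\{u,2^LP\},\qquad h_i(z)=\mathbb E\,\tilde u(z,c_{-i}).
$$

Each $h_i$ is nonincreasing.

**Step 1: few cost values carry a large conditional rent.** Let $q_i=\Pr[h_i(c_i)>16(L+3)P]$. We claim that $\sum_iq_i<1/16$.

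Suppose not. Since the costs have no atoms, there are events $A_i\subseteq\{h_i(c_i)>16(L+3)P\}$, each depending only on $c_i$, whose probabilities sum to $1/16$. For $X=\sum_i\mathbf 1_{A_i}$,

$$
\mathbb E[\tilde uX]=\sum_i\mathbb E[h_i(c_i)\mathbf 1_{A_i}]\ge(L+3)P .
$$

On the other hand, $X\le L+2^{X-L}$, and independence gives $\mathbb E\,2^X\le e^{1/16}<2$. Hence $\mathbb E[\tilde uX]\le LP+2P$, a contradiction.

Define $r_i<s_i$ by $F_i(r_i)=q_i+1/(16K)$ and $F_i(s_i)=2F_i(r_i)$. Then

$$
h_i(r_i)\le16(L+3)P,\qquad \sum_iF_i(r_i)\le\tfrac18,\qquad r_i\ge a_i+e_i. \tag{1}
$$

The first bound holds because $h_i$ is nonincreasing and $F_i(r_i)>q_i$. The last follows from Definition 2.1.

**Step 2: comparison with the floor.** Let $z_i=a_i+e_i/2$, so that $F_i(z_i)\ge4^{-\ell}$. The concave function $\log_2F_i$ rises by exactly one on $[r_i,s_i]$, and by at most $2\ell-3$ on $[z_i,r_i]$. Therefore $r_i-z_i\le(2\ell-3)(s_i-r_i)$. By (1), we also have $r_i-a_i\le2(r_i-z_i)$. It follows that

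$$
\max\{c_i-a_i,e_i\}=c_i-a_i\le4\ell\,(c_i-r_i)\qquad\text{whenever }c_i\ge s_i. \tag{2}
$$

**Step 3: incentive compatibility caps the order.** Let $A$ be the event that $c_i\ge s_i$ and $u(r_i,c_{-i})\le2^LP$ for all $i$. This event is increasing. Since $u$ is nonnegative and nonincreasing,

$$
\mathbb E\,u(r_i,c_{-i})\le P/F_i(r_i)\le16KP.
$$

Markov's inequality and (1) give $\Pr(A^c)\le1/4+16K^2/2^L\le1/2$.

Type $(r_i,c_{-i})$ can report $c$, so IC and IR give $u(r_i,c_{-i})\ge(c_i-r_i)y_i(c)$. By (2), on $A$ we have

$$
y_i(c)\le w_i(c):=\frac{4\ell\,\tilde u(r_i,c_{-i})}{\max\{c_i-a_i,e_i\}}\qquad\text{for all }i.
$$

Consequently $V_k(w(c))\le a\cdot y(c)\le p(c)$ on $A$.

**Step 4: averaging the caps.** The map $w$ is bounded and nonincreasing on all of $[a,b]$, so $V_k(w(c))$ is nondecreasing in $c$. Harris's inequality gives

$$
\tfrac12\,\mathbb E\,V_k(w(c))\le\mathbb E[\mathbf 1_AV_k(w(c))]\le P .
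$$

By (1) and $\lambda\ge\beta P$, we have $\mathbb E[w_i(c)\mid c_i]\le w_i^\lambda(c_i)$. Lemma A.2 now yields $\mathbb E\,V_k(w^\lambda(c))\le2P$. Summing over $k$ and letting $P$ tend to $\mathrm{OPT}$ proves the bound on $H$.

Finally, $H(\lambda)<\infty$ implies that $w^\lambda(c)\in\mathcal I$ almost surely. The prior has full support, $w^\lambda$ is continuous, and $\mathcal I$ is closed. Hence $w^\lambda(b)\in\mathcal I$. ∎

### A.3 Proof of Proposition 2.3

Each report receives a best element of a fixed menu, so IC holds. Fix a type $c$ and let

$$
\sigma_i=\max_{0\le z\le Y_i}\big[B_i(z)-(c_i-a_i)z\big].
$$

The bracket has derivative $\min\{\delta_i,\lambda/z\}-(c_i-a_i)$, so the maximum is attained at $z=w_i^\lambda(c_i)$. Moreover,

$$
0\le\sigma_i\le B_i(Y_i)=\lambda(1+\ell\ln2)\le2\ell\lambda .
$$

The utility of type $c$ under contract $j$ is at most $U_j:=\phi_j+\sum_{i\in S_j}\sigma_i$. The definition of the fees gives

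$$
U_j-\omega_j\ge U_{j+1}\quad(j<J),\qquad U_J-\omega_J=U_J\ge0. \tag{3}
$$

**The union's choice.** Since $w^\lambda(c)\ge w^\lambda(b)\in\mathcal I$, the sum $T=\sum_kV_k(w^\lambda(c))$ is finite. Let $z$ be the coordinatewise maximum of minimizers of these $K$ programs. Then $z\in\mathcal I$, $z\le w^\lambda(c)\le Y$, and $a\cdot z\le\min\{T,t_J\}$.

Let $j$ be the least index with $a\cdot z\le t_j$, so that $t_j\le\lambda+2T$. Raise $z_i$ to $w_i^\lambda(c_i)$ for every $i\in S_j$. This adds at most $t_j$ to $a\cdot z$, so contract $j$ accepts the new order.

Each $i\in S_j$ now contributes exactly $\sigma_i$ to utility. For $i\notin S_j$, the loss $(c_i-a_i)z_i$ is at most $\lambda$ by the cap. It is also at most $\delta_it_j/a_i$, because $a_iz_i\le t_j$. The new order therefore gives utility at least $U_j-\omega_j$.

By (3), this utility is nonnegative and at least the utility of every contract after $j$. Thus IR holds, and the selected contract has index at most $j$. In particular,

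$$
p(c)\le\phi_0+2t_j+2K\ell\lambda\le\phi_0+2\lambda+4T+2K\ell\lambda. \tag{4}
$$

**The fees.** Fix $i$. Over the indices $j$ with $i\notin S_j$, the numbers $\delta_it_j/a_i$ double at each step and stay below $K\delta_iY_i=K2^\ell\lambda$. Those below $\lambda$ sum to at most $2\lambda$, and at most $\ell+\log_2K+1$ others remain. Since $\log_2K\le2\ell-4$, domain $i$ contributes at most $3\ell\lambda$ to $\sum_j\omega_j$. It also belongs to at most one of the sets $S_{j+1}\setminus S_j$.

Hence $\phi_0\le5K\ell\lambda$. As $K\ell\ge2$, inequality (4) gives $p(c)\le8K\ell\lambda+4T$. Taking expectations finishes the proof. ∎

### A.4 Proof of Proposition 2.4

Constraints with $d_k\le0$ contribute nothing to $H$. Fix any other $k$, and let $\Phi_\pi$ be the distribution function of $\sum_iG_{ik}^\pi(w_i^\lambda(c_i))$. By Lemma A.1,

$$
\mathbb E\,V_k(w^\lambda(c))=\int_0^\infty\theta(\pi)\,d\pi,\qquad\text{where }\ \theta(\pi)=\int_0^{d_k}\Phi_\pi(z)\,dz .
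$$

The function $\theta$ is nonincreasing and at most $d_k$. Let $\bar\pi$ be the maximum of $a_i/g'_{ik}(Y_i)$ over all $i$ with $g_{ik}\not\equiv0$. For $\pi>\bar\pi$, these indices have $D_{ik}(\pi)\ge Y_i$. Since $w^\lambda(b)\in\mathcal I$, it follows that $\theta(\pi)=0$.

Use the grid of points $\pi_j=2^j\lambda/(Kd_k)$ with $j\ge0$ and $\pi_j\le\bar\pi$. It has polynomial size, and monotonicity gives

$$
\int_0^\infty\theta\ \le\ \frac\lambda K+\sum_j\pi_j\theta(\pi_j)\ \le\ \frac\lambda K+2\int_0^\infty\theta. \tag{5}
$$

To approximate $\Phi_\pi$, fix $\eta\in(0,1)$. Represent a bounded random variable as $X=Q(U)$, with $Q$ nondecreasing and $U$ uniform on $[0,1]$. Round $U$ up to the grid $1,(1+1/K)^{-1},(1+1/K)^{-2},\dots$, stopped at its first point below $\eta$. Call the result $U^+$, and set $X^+=Q(U^+)$. Since $U\le U^+\le\max\{(1+1/K)U,\eta\}$, for all $z$ we have

$$
\Pr[X^+\le z]\le\Pr[X\le z]\le(1+1/K)\Pr[X^+\le z]+\eta .
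$$

Both inequalities persist when an independent variable is added to $X$ and $X^+$. The rounded variable has $O(K\log(2/\eta))$ atoms.

Our $K$ summands are independent, and each is a nonincreasing function of $c_i$. Their quantiles can therefore be computed from $F_i^{-1}$. Round each summand, add the summands one at a time, and round after every addition. After at most $2K$ roundings, we obtain an explicit distribution function $\widehat\Phi_\pi$ with

$$
\widehat\Phi_\pi\le\Phi_\pi\le8(\widehat\Phi_\pi+2K\eta).
$$

Choose $\eta$ so that $2K\eta\,d_k\sum_j\pi_j\le\lambda/K$. A polynomially large $\log(1/\eta)$ suffices. By (5), the number

$$
\frac\lambda K+8\sum_j\pi_j\int_0^{d_k}\big(\widehat\Phi_{\pi_j}(z)+2K\eta\big)\,dz
$$

lies between $\int\theta$ and $16\int\theta+9\lambda/K$. Summing over $k$ gives $\widehat H(\lambda)$. ∎

### A.5 Proof of Theorem 2.1

The choice of menu does not depend on the report. Proposition 2.3 and the properties of $\mathcal M_4$ therefore give IC, IR and feasibility. By Propositions 2.3 and 2.4, the expected payment is at most the minimum of $\Psi(b)$ and all the certificates.

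By Proposition 2.1, some candidate satisfies $\beta\cdot\mathrm{OPT}<\lambda\le2\beta\cdot\mathrm{OPT}$. By Proposition 2.2, it passes the test in line 1, and its certificate is at most

$$
(8K\ell+36)\lambda+64H(\lambda)\le\big(2\beta(8K\ell+36)+128K\big)\mathrm{OPT}=O(K\ell^2\log2K)\cdot\mathrm{OPT}.
$$

There are $\ell+2$ candidates, each with $|\log\lambda|=O(\ell+\Lambda)$, and there are $J+1=O(\ell+\Lambda)$ contracts. Since the $B_i$ are concave, each contract requires one convex program. Proposition 2.4 bounds the remaining work. ∎

## B Omitted Proofs in Section 3

### B.1 A Common Construction

Both reductions use $n$ *vertex* domains, some *test* domains and some *backstop* domains, with $K\ge4$ in total. Only backstops have positive demand, and each demand is at most $n$. Tests and backstops have $\rho_i=1$, and every $\gamma_{ik}$ equals one. Given integers $t\le n$ and $M\ge K$, put

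$$
\eta=2^{-6K}/M,\qquad Z=4\cdot8^K\eta^{-t}.
$$

The costs are independent and distributed as follows.

- A vertex cost is uniform on $[0,1]$ with probability $1-\eta$, and uniform on $[0,M]$ otherwise.
- A test cost is uniform on $[0,1]$.
- A backstop cost is uniform on $[Z,Z+1/K]$.

The densities are positive and nonincreasing on their supports. Hence each $F_i$ is concave there, Assumption 2.1 holds, and $\ell\le\lceil\log_2(16KM)\rceil$. All these numbers have bit length polynomial in $K$ and $\log M$.

Let $m=\mathbb E\,c$. Averaging the IC constraint against the report $m$ shows that every mechanism satisfies

$$
u(m)\le\mathbb E\,u(c)\le\mathbb E\,p(c). \tag{6}
$$

**Lemma B.1.** *Suppose that, for every set $T$ of at most $t$ vertices, demand can be met using only one unit of each vertex outside $T$ and one unit each of at most $s$ tests. Then $\mathrm{OPT}\le s+2n+2$.*

*Proof.* Offer two options. The first pays $s+2n+1$ for any order in $\mathcal I$. The second buys $d_k$ units of each backstop $k$ at unit price $Z+1/K$. The second option gives every type utility in $[0,n]$, and it pays at most $2nKZ$.

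If at most $t$ vertex costs exceed one, the first option gives utility at least $n+1$ and is chosen. The remaining types have probability at most $2^n\eta^{t+1}$. The second option thus adds at most $2^n\eta^{t+1}\cdot2nKZ=8nK2^n8^K\eta\le1$ to the expected payment. ∎

Call an order *$T$-limited* if $y_v\le K/M$ for each vertex $v\in T$, $y_v\le K$ for every other vertex, and every backstop quantity is at most $1/4$.

**Lemma B.2.** *Suppose $|T|=t$ and $N\le K$, and that every $T$-limited order in $\mathcal I$ has total test quantity at least $N/4$. Then every IC and IR mechanism with $\mathbb E\,p\le2^K$ has $u(m)\ge N/16$.*

*Proof.* Consider the event that $c_v\ge M/2$ for all $v\in T$, all other vertex and test costs are at least $3/4$, and all backstop costs are at least their means. It has probability at least $\eta^t4^{-K}$. It therefore contains a type $c^*$ with $p(c^*)\le8^K\eta^{-t}=Z/4$. By IR, every backstop quantity in $y^*=y(c^*)$ is at most $1/4$.

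Each vertex has mean cost at most $5/8$, so $c^*\ge m$. The gap $c_i^*-m_i$ is at least $M/4$ on $T$, at least $1/8$ on the other vertices, and at least $1/4$ on tests. By IC and IR,

$$
u(m)\ge(c^*-m)\cdot y^*.
$$

If $u(m)<N/16\le K/16$, these gaps force $y^*$ to be $T$-limited. The tests alone then contribute at least $N/16$ to the right side, a contradiction. ∎

### B.2 Proof of Theorem 3.1(a)

We use the following theorem of Håstad (1999) and Zuckerman (2007). For every $\xi\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\xi}$ (yes instances) from those with independence number at most $n^\xi$ (no instances).

We may assume that $\epsilon$ is rational. Take $\xi=\epsilon/4$, $r=\lceil(8C+4)/\epsilon\rceil$ and $t=\lceil n^{1-\xi}\rceil$. For each $r$-tuple $\tau$ of vertices, create one test and one backstop, so that $K=n+2n^r$. Give each vertex the exponent $\rho=4n\lceil\log_2K\rceil$, and set $M=K(4n)^\rho$. Then

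$$
K^{1/\rho}\le1+\frac1{4n},\qquad (K/M)^{1/\rho}=\frac1{4n}, \tag{7}
$$

and $\ell\le n^2$ for large $n$.

Let $\langle\tau\rangle$ be the set of entries of $\tau$, and let $W_\tau$ be the set of vertices adjacent to none of them. The demand constraint of the backstop for $\tau$ is

$$
y_{\mathrm{backstop}(\tau)}+y_{\mathrm{test}(\tau)}+\sum_{v\in W_\tau}y_v^{1/\rho}+\sum_{v\in\langle\tau\rangle}y_v^{1/\rho}\ \ge\ \big(|W_\tau|-t+1\big)_+ .
$$

This has the form required in Section 2.1, with $\mu_{ik}\in\{0,1,2\}$. One unit of each vertex outside a set $T$ contributes

$$
|W_\tau|-|W_\tau\cap T|+|\langle\tau\rangle\setminus T| \tag{8}
$$

to its left side.

**No instances.** Let $|T|\le t$. Quantity (8) is at least $|W_\tau|-t$, so one unit of the test always completes the constraint. That unit is needed only if $\langle\tau\rangle\subseteq T\subseteq W_\tau$. In this case, every entry of $\tau$ is isolated in the subgraph induced by $T$. The isolated vertices form an independent set, so there are at most $n^{\xi r}$ such tuples. Since $\xi r\ge1$, Lemma B.1 gives $\mathrm{OPT}\le5n^{\xi r}$.

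**Yes instances.** Let $T$ be an independent set of size $t$. For each $\tau\in T^r$, quantity (8) equals $|W_\tau|-t\ge0$. In a $T$-limited order, (7) shows that the at most $2n$ vertex terms exceed this by at most $1/2$ in total. The backstop adds at most $1/4$, so feasibility requires at least $1/4$ unit of the test. Thus Lemma B.2 applies with $N=t^r$.

**Deciding the instance.** Let $R=K^{1-\epsilon}\ell^C\le3n^{(1-\epsilon)r+2C}$. By the choice of $r$, for large $n$,

$$
5Rn^{\xi r}\le n^{(1-\xi)r}/32\le N/32 .
$$

Buying only tests shows that $\mathrm{OPT}\le\Psi(b)\le nK$. Hence, for large $n$, every mechanism with ratio $R$ has expected payment at most $2^K$.

Such a mechanism has $u(m)\ge N/16$ on yes instances, by Lemma B.2. It has $u(m)\le N/32$ on no instances, by (6). Evaluating it at the report $m$ to polynomially many bits distinguishes the two cases.

Likewise, Lemma B.2 and (6) give $\mathrm{OPT}\ge N/16$ on yes instances, while $R\cdot\mathrm{OPT}\le N/32$ on no instances. An estimate of $\mathrm{OPT}$ with ratio $R$ therefore also distinguishes them. ∎

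### B.3 Proof of Theorem 3.1(b)

We use two known results.

- There is a constant $\xi>0$ for which the following is NP-hard (Petrank, 1994). Given a graph with $n$ vertices and edge set $E$, and an integer $t$, distinguish the case where some $t$ vertices touch every edge (yes) from the case where any $t$ vertices miss at least $\xi|E|$ edges (no).
- There is a constant $D\ge4$ such that, on any finite node set, one can build in polynomial time a $D$-regular multigraph with the following property. For every $r$, a uniformly random walk with $r$ nodes stays inside any given set of density at most $1-\xi$ with probability at most $(1-\xi/2)^r$. See Alon et al. (1995) for the walk bound and Dinur (2007) for expanders of every size.

Build this multigraph on the node set $E$, and take $r=\lceil\log_2n\rceil$. Create one test for each of its $N=|E|D^{r-1}\ge n^2/4$ walks $\tau$ with $r$ nodes. For each $\tau$, and each of the $2^r$ ways to choose one endpoint of every edge in $\tau$, create a backstop with the constraint

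$$
y_{\mathrm{backstop}}+y_{\mathrm{test}(\tau)}+\sum_{v\in W}y_v\ge1,
$$

where $W$ is the set of chosen endpoints. All exponents equal one. Set $M=2rK$. Then $K=n^{O(1)}$ and $\ell=O(\log K)$.

**No instances.** Let $|T|\le t$. If $\tau$ contains an edge missed by $T$, every constraint for $\tau$ contains a vertex outside $T$. At most $(1-\xi/2)^rN$ walks contain no such edge. Lemma B.1 gives

$$
\mathrm{OPT}\le(1-\xi/2)^rN+2n+2\le n^{-\Omega(1)}N .
$$

**Yes instances.** Let $T$ be a vertex cover of size $t$. Every $\tau$ has a constraint with $W\subseteq T$. In a $T$-limited order, the vertices contribute at most $rK/M=1/2$ to this constraint, and the backstop contributes at most $1/4$. Feasibility therefore requires at least $1/4$ unit of every test, and Lemma B.2 applies.

Since $K=n^{O(1)}$, a small enough constant $\nu>0$ gives $K^\nu\cdot\mathrm{OPT}\le N/32$ on all large no instances. On every large instance, $K^\nu\cdot\mathrm{OPT}\le K^\nu N\le2^K$. The two cases are then distinguished exactly as in Section B.2. ∎
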